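\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\Dh}{D_{\mathbf{h}}}
\newcommand{\pf}{\noindent\textbf{Proof}. }
\newcommand{\epf}{\hfill $\Box$\medskip}

\begin{document}

\title{A Sharp Comparison of Diagonal and Full Weights for the
Condition of Consistent Weighted Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we treat the weight matrix of a consistent, full rank
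least squares problem as a free parameter and ask how much conditioning
is lost by requiring it to be diagonal. Perturbations in the data are
measured componentwise. When the solution is measured in the 2-norm, we
prove that the infimum of the condition number over diagonal weights is
at most $(1+\sqrt{\pi/2})/2=1.1266\ldots$ times its infimum over all
positive definite weights. No smaller constant is valid in all
dimensions. For the infinity norm and componentwise condition numbers of
$k$ selected components, the factor is at most $(1+\sqrt{k})/2$, whatever
the size of the system. This bound is attained when $k$ is a power of $4$
and is asymptotically sharp as $k\to\infty$. We also show how to obtain
diagonal weights with guaranteed condition numbers from linear and
semidefinite programs.
\end{abstract}

\section{Introduction} \label{secIntro}

This paper is about choosing the weights of a least squares problem so
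that its solution is as well conditioned as possible.

Let $A\in\R^{m\times n}$ have full column rank, let $\mathbf{b}\in\R^m$,
and let $W$ be symmetric and positive definite. The weighted least
squares problem
\[
\min_{\mathbf{x}\in\R^n}\,
(A\mathbf{x}-\mathbf{b})^{\T}W(A\mathbf{x}-\mathbf{b})
\]
is solved by $\mathbf{x}=A_W^{\dagger}\mathbf{b}$, where
$A_W^{\dagger}=(A^{\T}WA)^{-1}A^{\T}W$. Diao, Liang and Qiao \cite{DLQ17}
studied the sensitivity of $L^{\T}\mathbf{x}$, where $L\in\R^{n\times k}$
picks out the quantities of interest. We assume that $L$ has rank $k$.
With $\mathbf{d}=W(\mathbf{b}-A\mathbf{x})$ and a norm $\|\cdot\|_G$ on
$\R^k$, their condition number is
\begin{equation} \label{eqnDef}
\K(W)=\max_{|\Delta A|\le|A|,\ |\Delta\mathbf{b}|\le|\mathbf{b}|}
\left\|L^{\T}A_W^{\dagger}(\Delta\mathbf{b}-\Delta A\,\mathbf{x})
+L^{\T}(A^{\T}WA)^{-1}\Delta A^{\T}\mathbf{d}\right\|_G .
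\end{equation}
The 2-norm and the infinity norm give the mixed condition numbers $\K_2$
and $\K_\infty$. When $L^{\T}\mathbf{x}$ has no zero entry, the norm
$\max_j|u_j|/|(L^{\T}\mathbf{x})_j|$ gives the componentwise condition
number $\K_c$.

In \cite{DLQ17}, the weight matrix is prescribed. Suppose instead that
the equations are redundant measurements, so that the exact data are
\emph{consistent}: $\mathbf{b}=A\mathbf{x}$. Then every $W$ returns the
same $\mathbf{x}$. The perturbed data are in general inconsistent, and
$W$ decides how their errors reach the solution. Two optimal values
arise:
\[
\K^{\rm full}=\inf_{W\ \text{positive definite}}\K(W),\qquad
\K^{\rm diag}=\inf_{W\ \text{positive diagonal}}\K(W).
\]
A full $W$ can combine equations so that errors cancel. In fact,
$\K^{\rm full}$ is the best condition number of any differentiable method
that is exact on consistent systems. A diagonal $W$ merely rescales the
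rows, which preserves sparsity. We ask how large
$\K^{\rm diag}/\K^{\rm full}$ can be.

We assume consistency throughout. If $\mathbf{b}$ is outside the range of
$A$, then by Lemma~\ref{lemmaFull} below every vector in $\R^n$ is the
solution for some $W$, so the comparison would involve unrelated
solutions.

Our main result is that, for consistent full rank problems,
\begin{equation} \label{eqnMain2}
\sup\frac{\K_2^{\rm diag}}{\K_2^{\rm full}}
=\frac{1+\sqrt{\pi/2}}{2}=1.1266\ldots,
\end{equation}
where the supremum is over problems of all sizes with
$\K_2^{\rm full}>0$, and is the same if we require $L=I_n$. Thus row
scaling followed by ordinary least squares always comes within $13\%$ of
the best possible $\K_2$. For the other two condition numbers we prove
\begin{equation} \label{eqnMainInf}
\K_\infty^{\rm diag}\le\frac{1+\sqrt{k}}{2}\,\K_\infty^{\rm full},\qquad
\K_c^{\rm diag}\le\frac{1+\sqrt{k}}{2}\,\K_c^{\rm full},
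\end{equation}
and we construct problems with equality whenever $k$ is a power of $4$.

We now review related work. Mixed and componentwise condition numbers were
derived for the standard least squares problem in \cite{CDW07,BG09} and
for a fixed weight matrix in \cite{LS09,DLQ17}. For a square system they
reduce to those of Skeel \cite{Skeel79}, and the weights have no effect.
The theory of optimal scaling, from van der Sluis \cite{vdS69} to
\cite{JLMST20,QGHYZ22}, minimizes a normwise condition number of the
scaled matrix. Wei \cite{Wei97} studied the supremum of weighted
pseudoinverses over the weights, and Holmes \cite{Holmes27} recently
selected weights by balancing leverage scores. These objectives differ
from ours.

The closest results come from optimal design and Banach space theory. The
best left inverse in the infinity norm is found row by row by linear
programming; see \cite{Baranowski26} for a recent account of this
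classical fact. The case $k=1$ of (\ref{eqnMainInf}) is in substance
Elfving's theorem \cite{Elfving52}. Averaging $k$ Elfving designs yields
the factor $\sqrt{k}$, and the little Grothendieck theorem
\cite{Pisier12} combined with the Gauss--Markov theorem yields the factor
$\sqrt{\pi/2}$ for $\K_2$. We halve the excess of both factors over $1$
by writing a projector in terms of a reflection. Sobczyk \cite{Sobczyk41}
used this device, together with Hadamard matrices, to study projection
constants. The trace argument in our lower bounds is also standard in
that subject; see \cite{KLL83}. The principal new step is the lower bound
in (\ref{eqnMain2}). It needs an operator that is nearly extremal for the
little Grothendieck theorem and for the reflection estimate at once, in a
way that no choice of diagonal weights can avoid. To our knowledge,
neither sharp constant has been determined before.

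Section~\ref{secProj} prepares the tools. The upper bounds are proved in
Section~\ref{secUpper}, and Section~\ref{secAlg} describes how to compute
weights. Section~\ref{secSharp} proves sharpness, and
Section~\ref{secEx} gives two explicit examples.

\section{Projection Techniques} \label{secProj}

We write $D_{\mathbf{v}}=\mathrm{diag}(\mathbf{v})$, $\one$ for a vector
of ones, and
\[
\|X\|_{\infty,G}=\max_{\|\mathbf{v}\|_\infty\le1}\|X\mathbf{v}\|_G
=\max_{\|\mathbf{u}\|_{G^*}\le1}\|X^{\T}\mathbf{u}\|_1 ,
\]
where $\|\cdot\|_{G^*}$ is the dual norm. Projectors are allowed to be
oblique. Let
\[
\mathbf{h}=|A|\,|\mathbf{x}|+|\mathbf{b}|.
\]
For consistent data $\mathbf{d}=0$, and the vectors
$\Delta\mathbf{b}-\Delta A\,\mathbf{x}$ in (\ref{eqnDef}) fill the box
$\{\Dh\mathbf{v}:\|\mathbf{v}\|_\infty\le1\}$. Hence
\begin{equation} \label{eqnK}
\K(W)=\|L^{\T}A_W^{\dagger}\Dh\|_{\infty,G}.
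\end{equation}
The right side is also the exact worst-case error of the weighted
estimate of $L^{\T}\mathbf{x}$ from observations $A\mathbf{x}+\mathbf{w}$
with $|\mathbf{w}|\le\mathbf{h}$. Our upper bounds hold for (\ref{eqnK})
with any $\mathbf{h}\ge0$, so they cover that model too.

We first recall which matrices are produced by full weights.

\begin{lemma} \label{lemmaFull}
A matrix $X\in\R^{k\times m}$ equals $L^{\T}A_W^{\dagger}$ for some
symmetric positive definite $W$ if and only if $XA=L^{\T}$. Consequently,
\[
\K^{\rm full}=\inf\{\|X\Dh\|_{\infty,G}:\ XA=L^{\T}\}.
\]
\end{lemma}

\pf
Necessity follows from $A_W^{\dagger}A=I_n$. If $XA=L^{\T}$, then
$Y=A^{\dagger}+L(L^{\T}L)^{-1}(X-L^{\T}A^{\dagger})$ satisfies $YA=I_n$
and $L^{\T}Y=X$. The matrix $W=Y^{\T}Y+(I_m-AY)^{\T}(I_m-AY)$ is positive
definite and $A^{\T}W=Y$. Thus $A^{\T}WA=I_n$ and $A_W^{\dagger}=Y$.
\epf

Consider any differentiable method $\phi$ with
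$\phi(A',A'\mathbf{x}')=L^{\T}\mathbf{x}'$ for $(A',\mathbf{x}')$ near
$(A,\mathbf{x})$. Differentiating this identity in $\mathbf{x}'$ and in
$A'$ shows that the derivative of $\phi$ at $(A,\mathbf{b})$ is
$X(\Delta\mathbf{b}-\Delta A\,\mathbf{x})$ for some $X$ with $XA=L^{\T}$.
Its condition number is therefore at least $\K^{\rm full}$, as stated in
the introduction.

For a probability vector $\mu\in\R^m$, put
$\|\mathbf{v}\|_\mu=(\sum_i\mu_iv_i^2)^{1/2}$ and, when $\mathbf{h}>0$,
\[
W_\mu=D_\mu\Dh^{-2}.
\]
The next lemma converts a matrix $X$ into diagonal weights.

\begin{lemma} \label{lemmaReflect}
Let $\mathbf{h}>0$, $XA=L^{\T}$, and let $\mu$ be a positive probability
vector such that $\|X\Dh\mathbf{v}\|_G\le\beta\|\mathbf{v}\|_\mu$ for all
$\mathbf{v}$. Then
\[
\K(W_\mu)\le\tfrac12\left(\|X\Dh\|_{\infty,G}+\beta\right).
\]
\end{lemma}

\pf
With $\hat A=\Dh^{-1}A$, the matrix
\[
P=\Dh^{-1}AA_{W_\mu}^{\dagger}\Dh
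=\hat A(\hat A^{\T}D_\mu\hat A)^{-1}\hat A^{\T}D_\mu
\]
is an orthogonal projector for the norm $\|\cdot\|_\mu$. Thus $U=2P-I_m$
preserves this norm. Since $L^{\T}=XA$,
\begin{equation} \label{eqnXP}
L^{\T}A_{W_\mu}^{\dagger}\Dh=X\Dh P=\tfrac12(X\Dh+X\Dh U).
\end{equation}
Finally, $\|X\Dh U\mathbf{v}\|_G\le\beta\|U\mathbf{v}\|_\mu
=\beta\|\mathbf{v}\|_\mu\le\beta\|\mathbf{v}\|_\infty$.
\epf

If $\mu$ has zero entries, we replace it by
\begin{equation} \label{eqnMix}
\mu_\delta=(1-\delta)\mu+\frac{\delta}{m}\one,\qquad 0<\delta<1,
\end{equation}
for which the hypothesis holds with $\beta/\sqrt{1-\delta}$ in place of
$\beta$.

For the 2-norm, a suitable $\mu$ is supplied by the little Grothendieck
theorem, which we quote from \cite[Section 5]{Pisier12}.

\begin{lemma} \label{lemmaGroth}
For every $B\in\R^{k\times m}$ there is a probability vector $\mu$ such
that $\|B\mathbf{v}\|_2\le\sqrt{\pi/2}\,\|B\|_{\infty,2}\|\mathbf{v}\|_\mu$
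for all $\mathbf{v}\in\R^m$.
\end{lemma}

Our lower bounds rest on a quantity that is the same for all projectors
onto a given subspace.

\begin{lemma} \label{lemmaTrace}
If $P$ is a projector onto $\V$ and $H\V\subseteq\V$, then
$\tr(PH)=\tr(H|_{\V})$.
\end{lemma}

\pf
The matrix $HP$ has its range in $\V$ and agrees with $H$ on $\V$.
\epf

\section{Condition Numbers for the Best Diagonal Weights} \label{secUpper}

In this section, we prove the upper bounds. In both proofs we may assume
$\mathbf{h}>0$. Indeed, for fixed $W$, the expression (\ref{eqnK}) is
continuous and nondecreasing in each entry of $\mathbf{h}$. Its infimum
over any family of weights is therefore the limit, as $t\downarrow0$, of
the corresponding infimum for $\mathbf{h}+t\one$.

\begin{theorem} \label{thmK2}
For every consistent full rank problem,
\[
\K_2^{\rm diag}\le\frac{1+\sqrt{\pi/2}}{2}\,\K_2^{\rm full}.
\]
\end{theorem}

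\pf
Let $XA=L^{\T}$ and choose $\mu$ by Lemma~\ref{lemmaGroth} for $B=X\Dh$.
Lemma~\ref{lemmaReflect} gives
\[
\K_2(W_{\mu_\delta})\le
\frac12\left(1+\sqrt{\frac{\pi}{2(1-\delta)}}\right)\|X\Dh\|_{\infty,2}.
\]
Let $\delta\to0$ and take the infimum over $X$, using
Lemma~\ref{lemmaFull}.
\epf

Next, we turn to individual components. The absolute condition number of
$(L^{\T}\mathbf{x})_j$ is
$\kappa_j(W)=\|\Dh(A_W^{\dagger})^{\T}L\mathbf{e}_j\|_1$, and
\begin{equation} \label{eqnMax}
\K_\infty(W)=\max_j\kappa_j(W),\qquad
\K_c(W)=\max_j\frac{\kappa_j(W)}{|(L^{\T}\mathbf{x})_j|}.
\end{equation}
By Lemma~\ref{lemmaFull}, the least value of $\kappa_j(W)$ over all
positive definite $W$ is
\begin{equation} \label{eqnLP}
\kappa_j^*=\min\{\|\Dh\mathbf{q}\|_1:\ A^{\T}\mathbf{q}=L\mathbf{e}_j\}.
\end{equation}
A single diagonal matrix can serve all $k$ components, each relative to
its own optimum.

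\begin{theorem} \label{thmKinf}
For every consistent full rank problem and every $\epsilon>0$, there is a
positive diagonal $W$ such that
\[
\kappa_j(W)\le\frac{1+\sqrt{k}}{2}\,\kappa_j^*+\epsilon,
\qquad j=1,\ldots,k.
\]
In particular, the inequalities (\ref{eqnMainInf}) hold, the second
whenever $\K_c$ is defined.
\end{theorem}

\pf
Let $\mathbf{q}_j$ solve (\ref{eqnLP}). Since $\mathbf{h}>0$ and
$L\mathbf{e}_j\ne0$, we have $\kappa_j^*>0$. The vectors
$\mu^{(j)}=\Dh|\mathbf{q}_j|/\kappa_j^*$ are probability vectors, and so
is their average $\mu$. By the Cauchy--Schwarz inequality,
\[
|\mathbf{q}_j^{\T}\Dh\mathbf{v}|\le\kappa_j^*\|\mathbf{v}\|_{\mu^{(j)}}
\le\sqrt{k}\,\kappa_j^*\|\mathbf{v}\|_\mu .
\]
Lemma~\ref{lemmaReflect}, with $L\mathbf{e}_j$ in place of $L$ and
$X=\mathbf{q}_j^{\T}$, gives
\begin{equation} \label{eqnGuarantee}
\kappa_j(W_{\mu_\delta})\le
\frac12\left(1+\sqrt{\frac{k}{1-\delta}}\right)\kappa_j^*,
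\qquad j=1,\ldots,k.
\end{equation}
It remains to take $\delta$ small and use (\ref{eqnMax}).
\epf

\section{Weight Selection Methods} \label{secAlg}

In this section, we assume that $\mathbf{h}>0$ is given. The proof of
Theorem~\ref{thmKinf} is then constructive, and the output of
Algorithm~\ref{alLP} satisfies (\ref{eqnGuarantee}).

\begin{algorithm} \label{alLP}
Diagonal weights for $\K_\infty$ and $\K_c$.
\begin{algorithmic}
\STATE Choose $\delta\in(0,1)$;
\FOR{$j=1,\ldots,k$}
\STATE Solve the linear program (\ref{eqnLP}) for $\mathbf{q}_j$ and
$\kappa_j^*$;
\ENDFOR
\STATE Set $\mu=k^{-1}\sum_j\Dh|\mathbf{q}_j|/\kappa_j^*$ and form
$\mu_\delta$ by (\ref{eqnMix});
\STATE Return $W_{\mu_\delta}$.
\end{algorithmic}
\end{algorithm}

The proof of Theorem~\ref{thmK2} starts from a matrix that minimizes the
norm $\|\cdot\|_{\infty,2}$, and we do not claim an efficient method that
attains its constant. The larger factor $\sqrt{\pi/2}=1.2533\ldots$ can
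be approached by solving the E-optimal design problem, which is the
semidefinite program
\begin{equation} \label{eqnSDP}
\min\ t\quad\hbox{subject to}\quad
\left[\begin{array}{cc} tI_k & L^{\T}\\ L & A^{\T}W_\mu A\end{array}\right]
\succeq0,\quad \mu\ge0,\quad \one^{\T}\mu=1 .
\end{equation}

\begin{corollary} \label{colSDP}
If $\mathbf{h}>0$ and $(t,\mu)$ solves (\ref{eqnSDP}), then for
$0<\delta<1$,
\[
\K_2(W_{\mu_\delta})\le\sqrt{\frac{t}{1-\delta}}
\le\sqrt{\frac{\pi}{2(1-\delta)}}\ \K_2^{\rm full}.
\]
\end{corollary}

\pf
For a positive probability vector $\nu$, let
$\lambda(\nu)=\|L^{\T}(A^{\T}W_\nu A)^{-1}L\|_2$ and
$B=L^{\T}A_{W_\nu}^{\dagger}\Dh$. Since
$BD_\nu^{-1}B^{\T}=L^{\T}(A^{\T}W_\nu A)^{-1}L$, the norm of $B$ from
$\|\cdot\|_\nu$ to $\|\cdot\|_2$ is $\lambda(\nu)^{1/2}$. In particular,
$\K_2(W_\nu)\le\lambda(\nu)^{1/2}$. Taking Schur complements in
(\ref{eqnSDP}) gives $\lambda(\mu_\delta)\le t/(1-\delta)$, which proves
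the first inequality, and also $t\le\lambda(\nu)$ for every such $\nu$.

The projector in (\ref{eqnXP}) is a contraction, so
$\lambda(\nu)^{1/2}\le\beta$ whenever $X$, $\nu$ and $\beta$ satisfy the
hypothesis of Lemma~\ref{lemmaReflect}. Lemmas~\ref{lemmaFull} and
\ref{lemmaGroth}, with (\ref{eqnMix}), now give
$\sqrt{t}\le\sqrt{\pi/2}\,\K_2^{\rm full}$.
\epf

\section{A Sharpness Analysis of the Bounds} \label{secSharp}

In this section, we construct problems on which every diagonal weight
matrix performs badly. The first lemma builds a least squares problem
from a family of matrices and a subspace. Auxiliary unknowns are used to
control the vector $\mathbf{h}$.

\begin{lemma} \label{lemmaRealize}
Let $\V$ be a subspace of $\R^N$ and let $X_\omega\in\R^{k\times N}$,
$\omega\in\Omega$, be a finite family with $\sum_\omega X_\omega\V=\R^k$.
Write $[X_\omega]$ for the matrix formed by placing its members side by
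side. There is a consistent full rank problem, with
$L^{\T}=[I_k\ \ 0]$, $L^{\T}\mathbf{x}=\one$ and $\mathbf{h}>0$, such
that for every norm $\|\cdot\|_G$,
\[
\frac{\K^{\rm diag}}{\K^{\rm full}}\ge
\inf\frac{\|[X_\omega P_\omega]\|_{\infty,G}}{\|[X_\omega]\|_{\infty,G}},
\]
where the infimum is over all families of projectors $P_\omega$ onto
$\V$.
\end{lemma}

\pf
The matrix $X=[X_\omega]$ maps the product space $\V^{\Omega}$ onto
$\R^k$. Hence there is a matrix $C$ whose columns are a basis of
$\V^{\Omega}$ and which satisfies $XC=[I_k\ \ 0]$. Define
\[
A=\left[\begin{array}{cc} C & I\\ 0 & I\end{array}\right],\quad
\mathbf{x}=\left[\begin{array}{c}\one\\ \mathbf{y}\end{array}\right],\quad
\mathbf{y}=\frac{\tau\one-|C|\one-C\one}{4},\quad
\mathbf{b}=A\mathbf{x},
\]
with $\tau$ so large that $\mathbf{y}>0$ and $C\one+\mathbf{y}>0$. The
two blocks of $\mathbf{h}$ are $\mathbf{h}_1=|C|\one+C\one+2\mathbf{y}$
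and $\mathbf{h}_2=2\mathbf{y}$. Their sum is $\tau\one$, so for every $B$
of the size of $X$,
\begin{equation} \label{eqnTau}
\|[B\ \ {-B}]\Dh\|_{\infty,G}=\tau\|B\|_{\infty,G}.
\end{equation}
Since $[X\ \ {-X}]A=L^{\T}$, Lemma~\ref{lemmaFull} gives
$0<\K^{\rm full}\le\tau\|X\|_{\infty,G}$.

Now let $W=\mathrm{diag}(W_1,W_2)$ be positive diagonal, and take an
arbitrary right side with blocks $\mathbf{b}_1$ and $\mathbf{b}_2$.
Minimizing over the second block of unknowns leaves the problem with
matrix $C$, right side $\mathbf{b}_1-\mathbf{b}_2$ and diagonal weight
matrix $Z=(W_1^{-1}+W_2^{-1})^{-1}$. Therefore
\[
L^{\T}A_W^{\dagger}=[I_k\ \ 0]\,C_Z^{\dagger}\,[I\ \ {-I}]
=[XP\ \ {-XP}],\qquad P=CC_Z^{\dagger}.
\]
Here $P$ is the $Z$-orthogonal projector onto $\V^{\Omega}$. As $Z$ is
diagonal, $P$ is block diagonal, and its blocks $P_\omega$ are projectors
onto $\V$. By (\ref{eqnTau}),
$\K(W)=\tau\|[X_\omega P_\omega]\|_{\infty,G}$.
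\epf

We treat the 2-norm first, and write
\[
c=\sqrt{2/\pi}
\]
for the mean absolute value of a standard normal variable. We need a
matrix $S$ that consists almost entirely of signs and whose matrix
absolute value $(S^2)^{1/2}$ is close to $cS$ outside a small set of
entries. The construction adapts the one of Goethals and Seidel
\cite{GS70}, which also underlies the Steiner equiangular tight frames
\cite{FMT12}.

\begin{lemma} \label{lemmaS}
There is a sequence of symmetric matrices $S$ with entries in
$\{0,1,-1\}$, together with numbers $\rho,\eta\in(0,1)$ satisfying
$\rho\to c$ and $\eta\to0$, with the following properties. The proportion
of zero entries in each row of $S$ is $\eta$, and the positive
semidefinite square root $F=(S^2)^{1/2}$ satisfies $F_{ij}=\rho S_{ij}$
whenever $S_{ij}\ne0$.
\end{lemma}

\pf
Let $p$ be an odd prime. For each of the $p+1$ directions $\alpha$ in the
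plane $\mathbb{F}_p^2$, let $E_\alpha$ be the $p^2\times p^2$ matrix
whose $(u,u')$ entry is $1$ if $u\ne u'$ and $u-u'$ has direction
$\alpha$, and $0$ otherwise. Up to ordering, $E_\alpha$ is the direct sum
of $p$ copies of $\one\one^{\T}-I_p$. Its eigenvalues are $p-1$ and $-1$,
so
\[
(E_\alpha^2)^{1/2}=(1-2/p)E_\alpha+(2-2/p)I .
\]
Choose $p+1$ mutually orthogonal sign vectors $\mathbf{z}_\alpha$, for
instance columns of a Sylvester--Hadamard matrix, and set
\[
S_0=\sum_\alpha E_\alpha\otimes\mathbf{z}_\alpha\mathbf{z}_\alpha^{\T},
\qquad
F_0=\sum_\alpha(E_\alpha^2)^{1/2}\otimes
\mathbf{z}_\alpha\mathbf{z}_\alpha^{\T}.
\]
Then $F_0$ is positive semidefinite, and $F_0^2=S_0^2$ by orthogonality.
Two distinct points determine one direction. Thus the off-diagonal blocks
of $S_0$ have entries $\pm1$, while its $p^2$ diagonal blocks vanish.
Outside the diagonal blocks, $F_0=(1-2/p)S_0$.

Let $S$ and $F$ be the $r$th Kronecker powers of $S_0$ and $F_0$, where
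$r=\lceil(p/2)\ln(1/c)\rceil$. They have the stated properties with
$\rho=(1-2/p)^r$ and $\eta=1-(1-p^{-2})^r$. As $p\to\infty$, these
numbers tend to $c$ and $0$.
\epf

The exceptional entries of $F$ are few, but they carry a fraction
$1-\rho^2$ of the squared norm of each row and cannot be neglected. The
following Khintchine type inequality controls their effect.

\begin{lemma} \label{lemmaKhin}
For $\rho,\eta\in(0,1)$, let $\theta(\rho,\eta)$ be the supremum of
$\E|\sum_{l=1}^ku_l\xi_l|$ over all $k$, all $\mathbf{u}\in\R^k$ with
$\|\mathbf{u}\|_2=1$, and all independent symmetric random variables
$\xi_l$ with $\E\xi_l^2\le1$ and $\Pr(|\xi_l|\ne\rho)\le\eta$. Then
\[
\limsup_{\rho\to c,\ \eta\to0}\theta(\rho,\eta)\le c .
\]
\end{lemma}

\pf
Take a sequence of admissible sums whose mean absolute values tend to the
upper limit; we omit the index of the sequence. We may write
$\xi_l=\varepsilon_l|\xi_l|$ with independent random signs
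$\varepsilon_l$. Put $\Lambda=\{l:|u_l|>\eta^{1/4}\}$ and
\[
R'=\rho\sum_{l\in\Lambda}u_l\varepsilon_l,\qquad
Y'=\sum_{l\notin\Lambda}u_l\xi_l .
\]
Since $\sum_{l\in\Lambda}|u_l|\le\eta^{-1/4}$ and
$\E\bigl||\xi_l|-\rho\bigr|\le\sqrt{\eta}+\eta$, we have
$\E|\sum_lu_l\xi_l-R'-Y'|\to0$.

The second moments of $R'$ and $Y'$ are bounded. Along a subsequence,
therefore, $\sum_{l\notin\Lambda}u_l^2\to\sigma^2$, the pair $(R',Y')$
converges in distribution to a pair $(R,Y)$ of independent symmetric
variables, and $\E|R'+Y'|\to\E|R+Y|$. Moreover,
\[
\E R^2\le c^2(1-\sigma^2),\qquad \E Y^2\le\sigma^2 .
\]
For real $y$,
\[
1-y^2/2\le\E\cos(y\xi_l)\le1-(1-\eta)(1-\cos\rho y).
\]
Set $y=u_lt$ and multiply over $l\notin\Lambda$. As these $u_l$ tend to
zero uniformly, the characteristic function $\psi$ of $Y$ satisfies
\begin{equation} \label{eqnPsi}
e^{-\sigma^2t^2/2}\le\psi(t)\le e^{-c^2\sigma^2t^2/2}.
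\end{equation}

We claim that
\begin{equation} \label{eqnShift}
(\E|a+Y|)^2\le a^2+c^2\sigma^2\qquad\hbox{for all }a\in\R .
\end{equation}
This is clear if $\sigma=0$. Otherwise, by scaling and symmetry, we may
take $\sigma=1$ and $a\ge0$. If $a^2\ge1/2$, then
\[
\E|a+Y|=\E\max(a,|Y|)\le\E\left(a+\frac{Y^2}{4a}\right)
\le a+\frac{1}{4a}.
\]
The square of the last expression is at most $a^2+5/8$, and
$5/8<2/\pi=c^2$. If $a^2\le1/2$, we use
$|y|=\frac{2}{\pi}\int_0^\infty(1-\cos yt)\,t^{-2}dt$ and (\ref{eqnPsi})
to get
\begin{eqnarray*}
\E|a+Y| &=& \frac{2}{\pi}\int_0^\infty\frac{1-\psi(t)}{t^2}\,dt
+\frac{2}{\pi}\int_0^\infty\psi(t)\,\frac{1-\cos at}{t^2}\,dt\\
&\le& c+\frac{a^2}{\pi}\int_0^\infty e^{-c^2t^2/2}\,dt
\ =\ c+\frac{a^2}{2}.
\end{eqnarray*}
The square of this bound is $c^2+a^2(c+a^2/4)\le c^2+a^2$, because
$c+1/8<1$. This proves (\ref{eqnShift}).

Conditioning on $R$ and applying Jensen's inequality, we conclude that
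$\E|R+Y|\le(\E R^2+c^2\sigma^2)^{1/2}\le c$.
\epf

We can now complete the proof of (\ref{eqnMain2}).

\begin{theorem} \label{thmSharp2}
For every $\epsilon>0$ there is a consistent full rank problem, with
$L=I_n$ and dimensions depending on $\epsilon$, such that
\[
\frac{\K_2^{\rm diag}}{\K_2^{\rm full}}
\ge\frac{1+\sqrt{\pi/2}}{2}-\epsilon .
\]
\end{theorem}

\pf
Take $S$, $F$, $\rho$ and $\eta$ from Lemma~\ref{lemmaS}. Let $N$ be the
order of $S$, and denote the columns of $S$ and $F$ by $\mathbf{s}_j$ and
$\mathbf{f}_j$. Since $F^2=S^2$, each row of $F$ has squared 2-norm
$(1-\eta)N$. Let $\V$ be spanned by the eigenvectors of $S$ with positive
eigenvalues. This space is invariant under $SF$, and the trace of $SF$ on
it is the sum of the squares of those eigenvalues. By
Lemma~\ref{lemmaTrace}, every projector $P$ onto $\V$ satisfies
\begin{equation} \label{eqnInv}
\sum_{j=1}^N\mathbf{f}_j^{\T}P\mathbf{s}_j=\tr(PSF)
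=\frac{\tr(S^2)+\tr(SF)}{2}=\frac{1+\rho}{2}(1-\eta)N^2 .
\end{equation}

For $k\ge1$, let $\Omega=(\{1,\ldots,N\}\times\{1,-1\})^k$, and let $\E$
denote the average over $\Omega$. For
$\omega=(j_l,\varepsilon_l)_{l=1}^k$, let $X_\omega$ be the $k\times N$
matrix whose $l$th row is $\varepsilon_l\mathbf{f}_{j_l}^{\T}$. By
(\ref{eqnInv}), $\mathbf{f}_j^{\T}\mathbf{v}\ne0$ for some $j$ and some
$\mathbf{v}\in\V$. If $\omega$ and $\omega'$ have $j_l=j$ and differ only
in $\varepsilon_l$, then $X_\omega\mathbf{v}-X_{\omega'}\mathbf{v}$ is a
nonzero multiple of $\mathbf{e}_l$. Thus $\sum_\omega X_\omega\V=\R^k$,
and Lemma~\ref{lemmaRealize} applies.

We first bound the denominator in that lemma. For each fixed $i$, the
variables $\varepsilon_lF_{i,j_l}$, $l=1,\ldots,k$, satisfy the
assumptions of Lemma~\ref{lemmaKhin}. Passing to dual norms,
\begin{equation} \label{eqnDen}
\|[X_\omega]\|_{\infty,2}
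=|\Omega|\max_{\|\mathbf{u}\|_2=1}\sum_{i=1}^N
\E\left|\sum_{l=1}^ku_l\varepsilon_lF_{i,j_l}\right|
\le N|\Omega|\,\theta(\rho,\eta).
\end{equation}

For the numerator, let $n_j(\omega)$ be the number of indices $l$ with
$j_l=j$, and let $n_*(\omega)=\min_jn_j(\omega)$. For $l=1,\ldots,k$,
define $\mathbf{v}^{(l)}\in\R^{N|\Omega|}$ by its blocks
\[
\mathbf{v}^{(l)}_\omega
=\varepsilon_l\,\frac{n_*(\omega)}{n_{j_l}(\omega)}\,\mathbf{s}_{j_l}.
\]
Then $\|\mathbf{v}^{(l)}\|_\infty\le1$. For any projectors $P_\omega$
onto $\V$,
\[
\sum_{l=1}^k\mathbf{e}_l^{\T}X_\omega P_\omega\mathbf{v}^{(l)}_\omega
=n_*(\omega)\sum_{j=1}^N\mathbf{f}_j^{\T}P_\omega\mathbf{s}_j ,
\]
both sides being zero when $n_*(\omega)=0$. Summing over $\omega$ and
using (\ref{eqnInv}), we obtain
\begin{equation} \label{eqnNum}
k\,\|[X_\omega P_\omega]\|_{\infty,2}
\ge\sum_{l=1}^k\mathbf{e}_l^{\T}[X_\omega P_\omega]\mathbf{v}^{(l)}
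=|\Omega|\,(\E n_*)\,\frac{1+\rho}{2}(1-\eta)N^2 .
\end{equation}

By (\ref{eqnDen}) and (\ref{eqnNum}), the problem of
Lemma~\ref{lemmaRealize} satisfies
\[
\frac{\K_2^{\rm diag}}{\K_2^{\rm full}}\ge
\frac{(1+\rho)(1-\eta)}{2\,\theta(\rho,\eta)}\cdot\frac{N\,\E n_*}{k}.
\]
For fixed $S$, the second factor tends to $1$ as $k\to\infty$, by the law
of large numbers and bounded convergence. By Lemma~\ref{lemmaKhin}, the
lower limit of the first factor along the sequence of matrices $S$ is at
least $(1+c)/(2c)=(1+\sqrt{\pi/2})/2$. Choosing first $S$ and then $k$,
we get the assertion with $\epsilon/2$ and $L^{\T}=[I_k\ \ 0]$.

To pass to $L=I_n$, multiply the last $n-k$ columns of $A$ by $M>0$ and
keep $\mathbf{b}$. This leaves $\mathbf{h}$ unchanged and divides the
last $n-k$ rows of every $A_W^{\dagger}$ by $M$. The condition number of
the whole new solution is at least the former $\K_2(W)$ for every $W$,
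and tends to it for each fixed $W$ as $M\to\infty$. Hence
$\K_2^{\rm diag}$ does not decrease, while $\K_2^{\rm full}$ tends to its
former value. A large $M$ completes the proof.
\epf

For $\K_\infty$ and $\K_c$, Lemma~\ref{lemmaRealize} gives exact extremal
problems.

\begin{theorem} \label{thmSharpInf}
If $k$ is a power of $4$, there is a consistent full rank problem with
$k$ selected components for which both inequalities (\ref{eqnMainInf})
are equalities between positive numbers. For any $k$ and any prime $p<k$
with $p\equiv1\pmod 4$, there is such a problem on which both
$\K_\infty^{\rm diag}/\K_\infty^{\rm full}$ and
$\K_c^{\rm diag}/\K_c^{\rm full}$ are at least $(1+\sqrt{p})/2$. Hence
the supremum of each ratio is asymptotic to $\sqrt{k}/2$ as $k\to\infty$.
\end{theorem}

\pf
Let $H$ be a symmetric $k\times k$ matrix with entries $\pm1$. Let $\V$
be an eigenspace of $H$, with eigenvalue $\lambda$, whose orthogonal
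projector has a positive diagonal. Take $X_0=I_k$ and
$X_j=I_k-2\mathbf{e}_j\mathbf{e}_j^{\T}$ for $j=1,\ldots,k$. No
coordinate vanishes identically on $\V$, so $\sum_jX_j\V=\R^k$. By
Lemma~\ref{lemmaTrace}, every projector $P$ onto $\V$ satisfies
\begin{equation} \label{eqnAbs}
\sum_{i,j}|P_{ij}|\ge|\tr(PH)|=|\lambda|\dim\V .
\end{equation}
Thus some row of $[X_jP_j]$ has 1-norm at least
$(k+1)|\lambda|\dim\V/k$, whereas $\|[X_j]\|_\infty=k+1$.
Lemma~\ref{lemmaRealize} gives a problem with ratio at least
$|\lambda|\dim\V/k$. On this problem $\K_c=\K_\infty$, since
$L^{\T}\mathbf{x}=\one$.

For $k=4^r$, let $H$ be the $r$th Kronecker power of
$2I_4-\one\one^{\T}$. Then $H^2=kI_k$ and $H$ has unit diagonal. For
$\lambda=\sqrt{k}$, the orthogonal projector is $(I_k+H/\sqrt{k})/2$, so
$\dim\V=(k+\sqrt{k})/2$. The ratio is at least $(1+\sqrt{k})/2$, and
Theorem~\ref{thmKinf} gives equality.

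For a prime $p\equiv1\pmod4$, Paley \cite{Paley33} constructed a
symmetric matrix $Q$ of order $p+1$ with zero diagonal, off-diagonal
entries $\pm1$, and $Q^2=pI$. Take $H=I+Q$ and $\lambda=1+\sqrt{p}$. The
orthogonal projector is $(I+Q/\sqrt{p})/2$, so $\dim\V=(p+1)/2$. This
proves the second assertion for $k=p+1$.

For larger $k$, append $k-p-1$ selected unknowns, each with its own
equation $x_j=1$. Weights that do not couple the new equations to the old
ones leave the old $\kappa_j$ unchanged and give $\kappa_j=2$ for the new
components. The old values are at least $2$, because
$\mathbf{h}\ge2|\mathbf{b}|$ and $\mathbf{q}^{\T}\mathbf{b}=1$ for every
feasible $\mathbf{q}$ in (\ref{eqnLP}). So the ratio does not decrease.
By the prime number theorem for arithmetic progressions, we can choose
$p$ with $p/k\to1$.
\epf

\section{Examples} \label{secEx}

In this section, we work out two examples by exact calculation.

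The first shows that the weights must really be optimized: the
equilibrating choice $W=\Dh^{-2}$ satisfies no bound independent of $m$.
Let $A$ have the rows $[1\ \ 1]$ and $[1\ \ {-1}]$, followed by $r$
copies each of $[r^{-1/2}\ \ 1]$ and $[r^{-1/2}\ \ {-1}]$. Take
$\mathbf{x}=\mathbf{e}_2$ and $L=\mathbf{e}_1$, so that
$\mathbf{h}=2\cdot\one$. The columns of $A$ are orthogonal, and the first
has squared 2-norm $4$ and 1-norm $2+2\sqrt{r}$. Hence
\[
\kappa_1(\Dh^{-2})=\kappa_1(I_m)=1+\sqrt{r}.
\]
On the other hand, $\mathbf{q}=(\mathbf{e}_1+\mathbf{e}_2)/2$ solves
(\ref{eqnLP}) with $\kappa_1^*=2$, and Algorithm~\ref{alLP} approaches
this value as $\delta\to0$.

The second shows that nearly the whole loss in (\ref{eqnMainInf}) can
occur with $L=I_n$, $m=2n$ and orthonormal columns. Let $n=4^r$, let $H$
be the Kronecker power used in Theorem~\ref{thmSharpInf}, and put
\[
\Pi_\pm=\frac12\left(I_n\pm\frac{H}{\sqrt{n}}\right),\qquad
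A=\left[\begin{array}{c}\Pi_+\\ \Pi_-\end{array}\right],\qquad
\mathbf{x}=\one .
\]
Then $A^{\T}A=I_n$. Each of $|\Pi_\pm|$ has constant row sums and $\one$
is an eigenvector of $H$, so the two blocks of $\mathbf{h}$ have the form
$h_+\one$ and $h_-\one$. The left inverse $[I_n\ \ I_n]$ gives
$\K_\infty^{\rm full}\le h_++h_-$.

If $W=\mathrm{diag}(W_+,W_-)$, the least squares problem separates over
the two eigenspaces of $H$, whose dimensions are $(n\pm\sqrt{n})/2$. Thus
$A_W^{\dagger}=[P_+\ \ P_-]$, where $P_\pm$ are projectors onto these
spaces. By (\ref{eqnAbs}),
\[
\K_c(W)=\K_\infty(W)\ge h_+\frac{\sqrt{n}+1}{2}+h_-\frac{\sqrt{n}-1}{2}
\ge\frac{\sqrt{n}-1}{2}\,\K_\infty^{\rm full}.
\]
This holds even when $W_+$ and $W_-$ are arbitrary positive definite
matrices of order $n$.

\section*{Conclusion}

For consistent full rank problems under componentwise perturbations, the
cost of using diagonal weights depends on the norm in the solution space.
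In the 2-norm, the worst factor over all dimensions is exactly
$(1+\sqrt{\pi/2})/2$. In the infinity and componentwise norms it is at
most $(1+\sqrt{k})/2$, with equality when $k$ is a power of $4$. We have
not determined the exact factor for the remaining values of $k$, nor
whether weights meeting the 2-norm constant can be found in polynomial
time.

\end{document}
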